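# Power Allocation on Bipolar Networks with Common Stakes: Robust Approximate Equilibria for Generic Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general equilibrium constructions for the power allocation game rely on exact ties between support and threat. This paper seeks equilibria that do not, assuming that countries agree on what is at stake. There are two main results.

First, consider a structurally balanced network. For every $\varepsilon>0$ and all positive powers outside finitely many hyperplanes, some mixed $\varepsilon$-equilibrium withstands every tie rule and all sufficiently small errors in support and threat. The same holds on any signed network if the stakes are additive and power is divided in advance into generic offensive and defensive parts. With additive stakes, priority for self-survival can be included, provided countries are barred from giving aid that could endanger them.

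Second, with additive stakes and noisy outcomes, a complete signed network admits equilibrium payoffs that vary continuously with power, for all continuous noise laws, if and only if it is structurally balanced.

## I. Introduction

### A. Question

Does a balance of power exist when countries cannot measure power exactly? In the game of Li and Morse [1], each country divides its power among itself, its friends and its adversaries. A country whose support exactly equals the threat against it is *precarious*. Its friends count this as survival, and its adversaries count it as success.

The existence theory rests on that convention. The allocation constructed in [1] leaves a precarious country in every pair of adversaries. So does the later construction of Zhang, Li and Mei [2] for integer powers. In both, everyone survives and no friend receives aid. Yet an arbitrarily small error turns a precarious country into a safe or an unsafe one.

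Without the convention, the game is a Colonel Blotto contest among many parties with head starts. Even with two players, such contests can lack approximate equilibria [3]. The theorem of Simon and Zame [4] chooses a tie rule to suit the equilibrium, and the hypothesis of Reny's theorem [5] can fail in Blotto games [6]. Treating an alliance as one player requires common randomness, as in [7]. When allies randomize independently, the usual minimax equality fails [8], [9].

We ask for a single profile of independent strategies that is an approximate equilibrium however ties are read and whatever small errors occur.

### B. Contributions

Throughout, countries agree on the stakes. The basic example gives the fate of country $j$ the same weight for $j$ and all its neighbors.

1. **Existence.** On a bipolar (structurally balanced) network, such a profile exists unless the positive powers satisfy an integer relation with bounded coefficients (Theorem 1). Its outcome approximates an index that never moves against a bloc when the bloc gains power or internal friendships. This measures the favorability of an environment, a goal of [1], and complements the friendship paradox of [10]. Theorem 2 covers every signed network, for additive stakes and generic offensive and defensive forces fixed in advance.

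2. **Continuity.** Among complete signed networks with additive stakes and noisy outcomes, the bipolar ones are exactly those in which gradual changes of power can never force equilibrium payoffs to jump (Theorem 3). This is one precise form of Waltz's thesis that bipolarity is stable [11].

Common stakes need not give self-survival the priority required by Axiom 3 of [1]. Corollary 1 restores it for additive stakes, at the price of a restriction on aid.

Three ideas are borrowed. The homological minimax number and its duality come from critical point theory [12], [13], and no novelty is claimed for this tool. Exploiting monotonicity in a parameter follows Struwe [14]. Thinning mixed strategies by sampling follows [15]. What connects them is Lemma 3, which finds one profile that serves an optimistic and a pessimistic version of a game at once.

## II. The Networked International Environment

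### A. Countries, Power and Relations

The countries are $\mathbf n=\{1,\dots,n\}$. Country $i$ has power $p_i\ge0$ and disjoint sets of friends $\mathcal F_i$ and adversaries $\mathcal A_i$, neither containing $i$. Both relations are symmetric. Put $\mathcal N_i=\{i\}\cup\mathcal F_i\cup\mathcal A_i$. For $j\in\mathcal N_i$, let $s_{ij}=-1$ if $j\in\mathcal A_i$ and $s_{ij}=1$ otherwise. The network is *complete* if every $\mathcal N_i$ equals $\mathbf n$.

### B. Strategies and Margins

A strategy of $i$ is a nonnegative vector $u_i=(u_{ij})_{j\in\mathcal N_i}$ with sum $p_i$. The entry $u_{ii}$ is its reserve, and the other entries are aid or attacks. Support minus threat, as defined in [1], is the *margin*
$$m_j=p_j-\sum_{i\in\mathcal F_j}u_{ji}+\sum_{i\in\mathcal F_j}u_{ij}-\sum_{i\in\mathcal A_j}u_{ij}.$$
Country $j$ is safe, precarious or unsafe according as $m_j$ is positive, zero or negative.

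### C. Goals and Utilities

Country $i$ has one goal for each member of $\mathcal N_i$. The goals it attains outright, and those it attains if all ties go its way, are
$$\underline G_i=\{j\in\mathcal N_i:s_{ij}m_j>0\},\qquad \overline G_i=\{j\in\mathcal N_i:s_{ij}m_j\ge0\}.$$
Its utility $f_i$ is a nondecreasing function of the set of attained goals. The convention of [1] is to evaluate $f_i(\overline G_i)$, which satisfies Axioms 1 and 2 there.

### D. Bipolarity and Common Stakes

On any network, the stakes are *additive* if $f_i(G)=\sum_{j\in G}w_j$ for all $i$, with common positive weights $w_1,\dots,w_n$ of sum one.

The network is *bipolar* if there are signs $b_i=\pm1$ with $s_{ij}=b_ib_j$ whenever $j\in\mathcal N_i$. This is structural balance [16]. The signs define a positive and a negative bloc, either of which may be empty. The positive bloc wins *front* $j$ if $b_jm_j>0$ and loses it if $b_jm_j<0$.

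A bipolar network has *common stakes* if there are a nondecreasing function $\Phi:2^{\mathbf n}\to[0,1]$ and functions $\Lambda_i$ such that, for every $i$ and every set $W$ of fronts,
$$\Phi(W)=\begin{cases}\Lambda_i(W\setminus\mathcal N_i)+f_i(W\cap\mathcal N_i)&\text{if }b_i=1,\\ \Lambda_i(W\setminus\mathcal N_i)-f_i(\mathcal N_i\setminus W)&\text{if }b_i=-1.\end{cases}\tag{1}$$
Here $\Phi(W)$ is the *score* of the positive bloc when it wins exactly $W$. Each $\Lambda_i$ is automatically nondecreasing.

Additive stakes satisfy (1) with $\Phi(W)=\sum_{j\in W}w_j$. On a complete bipolar network any nondecreasing $\Phi$ can occur.

### E. Two Optional Restrictions

Forces are *divided* if $p_i=p_i^D+p_i^O$ is given in advance, the total aid of $i$ may not exceed $p_i^D$, and its total attack may not exceed $p_i^O$.

Let $\bar\tau_i$ be the largest possible threat against $i$. It equals $\sum_{j\in\mathcal A_i}p_j$, or $\sum_{j\in\mathcal A_i}p_j^O$ with divided forces. Country $i$ is *prudent* if its total aid is restricted to at most $\max\{p_i-\bar\tau_i,0\}$.

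Neither restriction is in force unless stated. When in force, it also applies to deviations.

## III. Power Allocation Game

### A. Equilibrium Concept

A profile $\mu$ of independent mixed strategies is a *robust $\varepsilon$-equilibrium* if, for every country $i$ and every strategy $u_i$,
$$\mathbb E_{u_i,\mu_{-i}}f_i(\overline G_i)\le \mathbb E_\mu f_i(\underline G_i)+\varepsilon.\tag{2}$$
A deviator is credited with every tie, and a country that conforms with none. So $\mu$ is an $\varepsilon$-equilibrium under every tie rule, including that of [1].

If $\mu$ has finite support, then for some $\delta>0$ inequality (2) still holds with $\overline G_i$ defined by $s_{ij}m_j\ge-\delta$ and $\underline G_i$ by $s_{ij}m_j>\delta$. Indeed, the right side is unchanged for small $\delta$. If violating deviations existed as $\delta\to0$, a subsequence belonging to one country would converge and would attain fixed goal sets against each of the finitely many opposing profiles. Its limit would violate (2). Thus $\mu$ remains an $\varepsilon$-equilibrium under arbitrary errors of size at most $\delta$ in the margins.

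With additive stakes, averaging (2) over $u_i\sim\mu_i$ shows that precarious states are rare:
$$\Pr\nolimits_\mu(m_i=0)\le\varepsilon/w_i.\tag{3}$$

### B. Equilibrium Existence: Statements

Call a vector $q$ *$N$-generic* if its entries are positive and $z\cdot q\ne0$ for every nonzero integer vector $z$ with entries in $[-N,N]$. A positive vector with rationally independent entries is $N$-generic for all $N$. Almost every positive vector is of this kind.

**Theorem 1.** *For every $n$ and $\varepsilon>0$ there are integers $N$ and $k$ with the following property. Consider a bipolar network of $n$ countries with common stakes, in which any given set of countries, possibly empty, is prudent. There is a function $V(p)$, independent of $\varepsilon$, such that:*

1. *For every $N$-generic $p$ there is a robust $\varepsilon$-equilibrium in which each country mixes at most $k$ strategies. Its expected score is within $\varepsilon$ of $V(p)$, however ties are counted.*
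2. *For fixed $\Phi$, the index $V$ weakly increases when a member of the positive bloc gains power or two members become friends. It weakly decreases under the same changes in the negative bloc.*

**Theorem 2.** *For every $n$ and $\varepsilon>0$ there are integers $N$ and $k$ with the following property. Consider any signed network of $n$ countries with additive stakes and divided forces, in which any given set of countries is prudent. There is a function $V(p^D,p^O)$, independent of $\varepsilon$, such that:*

1. *For every $N$-generic $(p^D,p^O)\in\mathbb R^{2n}$ there is a robust $\varepsilon$-equilibrium in which each country mixes at most $k$ strategies. The expected total weight of the survivors is within $\varepsilon$ of $V$, however ties are counted.*
2. *The index $V$ weakly increases when a defensive force grows, offensive force is converted to defensive force, a friendship is added, or an adversary relation is removed.*

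**Corollary 1.** *With additive stakes, both theorems remain true if each prudent country receives an additional utility $M\ge0$ for its own survival. The integers $N$ and $k$ then depend also on $M/\min_jw_j$.*

If all countries are prudent and $M\ge1$, these utilities satisfy all three axioms of [1]. With equal weights they represent the preferences of [2].

Some exceptional powers are unavoidable. Take two adversaries with equal powers and equal weights. Each can make the other precarious but never unsafe, so no profile satisfies (2) with $\varepsilon<1/2$.

### C. Equilibrium Existence: Two-Team Games

A *two-team game* has $R$ agents, partitioned into maximizers $T^+$ and minimizers $T^-$. Agent $r$ has a nonempty compact metric action set $B_r$, and the payoff $\varphi:\prod_rB_r\to\mathbb R$ is continuous. All agents randomize independently. We also write $\varphi$ for the expected payoff.

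Suppose first that the action sets are finite. Let $X$ and $Y$ be the products of the simplices of mixed actions of $T^+$ and $T^-$. Regard them as convex bodies in $\mathbb R^d$ and $\mathbb R^e$ with the origin in their interiors. A body of dimension zero is a point with empty boundary. We use singular homology and cohomology with coefficients in $\mathbb Z/2$; see [17] for the standard properties.

A set $K\subseteq X\times Y$ *spans $X$* if projection induces a nonzero map
$$H_d(K,K_0)\to H_d(X,\partial X)\cong\mathbb Z/2,\qquad K_0=K\cap(\partial X\times Y).$$
A set $L$ *spans $Y$* under the symmetric condition, with $L_0=L\cap(X\times\partial Y)$. Each slice $X\times\{y\}$ spans $X$, each slice $\{x\}\times Y$ spans $Y$, and supersets of spanning sets span.

**Lemma 1.** *(a) If $K$ spans $X$ and $L$ spans $Y$, then $K\cap L\neq\emptyset$. (b) If relatively open sets $K,L$ cover $X\times Y$, then $K$ spans $X$ or $L$ spans $Y$.*

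**Proof of Lemma 1:** Write $E=\mathbb R^{d+e}$.

(a) Suppose $K$ and $L$ are disjoint. For $(x,y)\in K$, $(x',y')\in L$ and $t\in[0,1]$, put $\Gamma_t=(x-tx',\,y'-ty)$.

The map $\Gamma_1$ never vanishes. For $t<1$, the map $\Gamma_t$ does not vanish on $D=(K_0\times L)\cup(K\times L_0)$, because $tx'$ and $ty$ are interior points. Hence $\Gamma_0$ and $\Gamma_1$ are homotopic as maps $(K\times L,D)\to(E,E\setminus0)$, and both induce zero in homology.

But $\Gamma_0$ is the product of the two projections. It sends the cross product of two spanning classes to the generator of $H_{d+e}(E,E\setminus0)$, a contradiction.

(b) Let $\rho=\rho_X\times\rho_Y:E\to X\times Y$ be the product of the radial retractions. The open sets $\hat K=\rho^{-1}K$ and $\hat L=\rho^{-1}L$ cover $E$. Put
$$E_1=(\mathbb R^d\setminus X)\times\mathbb R^e,\qquad E_2=\mathbb R^d\times(\mathbb R^e\setminus Y).$$
By the Künneth formula, the generators $\xi_1\in H^d(E,E_1)$ and $\xi_2\in H^e(E,E_2)$ have nonzero cup product.

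Suppose $K$ does not span $X$. Then $H_d(\hat K,\hat K\cap E_1)\to H_d(E,E_1)$ is zero, since its composite with the isomorphism onto $H_d(X,\partial X)$ induced by $\rho_X$ factors through $H_d(K,K_0)$. As the coefficients form a field, $\xi_1$ restricts to zero in
$$H^d(\hat K,\hat K\cap E_1)\cong H^d(\hat K\cup E_1,E_1).$$
So $\xi_1$ lifts to $H^d(E,\hat K\cup E_1)$. If $L$ does not span $Y$, then $\xi_2$ likewise lifts to $H^e(E,\hat L\cup E_2)$. The cup product then lifts to $H^{d+e}(E,E)=0$, a contradiction. $\square$

For any continuous $F$ on $X\times Y$ define
$$\operatorname{val}F=\inf_{K\text{ spans }X}\ \sup_KF=\sup_{L\text{ spans }Y}\ \inf_LF.\tag{4}$$
By (a), the first expression is at least the second. If numbers $c<c'$ lay strictly between them, the cover by $\{F<c'\}$ and $\{F>c\}$ would contradict (b). So they are equal.

A continuous map $(x,y)\mapsto(\alpha(x,y),y)$ from $X\times Y$ to $X'\times Y$ commutes with projection to $Y$. It therefore carries sets spanning $Y$ to sets spanning $Y$. This fact and its mirror image give, for continuous $\alpha$ and $\beta$,
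$$\begin{aligned}F(x,y)\le F'(\alpha(x,y),y)\ \text{ for all }x,y&\ \Longrightarrow\ \operatorname{val}F\le\operatorname{val}F',\\ F(x,\beta(x,y'))\le F'(x,y')\ \text{ for all }x,y'&\ \Longrightarrow\ \operatorname{val}F\le\operatorname{val}F'.\end{aligned}\tag{5}$$

For compact action sets, define $\operatorname{val}\varphi$ as the limit of (4) over finite $\delta$-nets of the action sets as $\delta\to0$.

**Lemma 2.** *This limit exists. Moreover, let $\varphi,\varphi'$ be games with the same teams. Suppose there are maps $\alpha_r:B_r\to B'_r$ for $r\in T^+$ and $\beta_r:B'_r\to B_r$ for $r\in T^-$ such that*
$$\varphi(a,\beta a')\le\varphi'(\alpha a,a')+\gamma$$
*for all $a\in\prod_{T^+}B_r$ and $a'\in\prod_{T^-}B'_r$. Then $\operatorname{val}\varphi\le\operatorname{val}\varphi'+\gamma$.*

**Proof of Lemma 2:** For finite action sets, extend each $\alpha_r$ and $\beta_r$ linearly to mixed actions. Apply both lines of (5), with $\varphi(x,\beta y')$ as the intermediate function.

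Next compare two $\delta$-nets of one game through nearest-point maps. By the finite case and uniform continuity, their values differ by an amount that tends to zero with $\delta$. So the limit exists.

For general games, choose arbitrarily fine nets such that each $\alpha_r$ and $\beta_r$ maps net into net, and pass to the limit. $\square$

**Lemma 3.** *Let $\varphi^-\le\varphi^+$ be continuous payoffs in $[0,1]$ on the same action sets. Put $c^\pm=\operatorname{val}\varphi^\pm$ and $\Delta=3R\sqrt{c^+-c^-}$. Some mixed profile $\mu$ satisfies*
$$c^-\le\varphi^-(\mu)\le\varphi^+(\mu)\le c^+$$
*and, for all actions $a_r$,*
$$\varphi^+(a_r,\mu_{-r})\le c^++\Delta\quad(r\in T^+),\qquad \varphi^-(a_r,\mu_{-r})\ge c^--\Delta\quad(r\in T^-).$$

**Proof of Lemma 3:** Take finite action sets first. For $z\in X\times Y$, let $g^+(z)$ be the largest increase of $\varphi^+$ available to a single maximizer. Let $g^-(z)$ be the largest decrease of $\varphi^-$ available to a single minimizer. For an empty team use zero. Both functions are continuous with values in $[0,1]$. Put
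$$F^\pm=\varphi^\pm\pm\frac{(g^\pm)^2}{8R^2}.$$

We claim that $\operatorname{val}F^+\le c^+$. Fix $\eta>0$. Give each maximizer an $\eta$-best reply for $\varphi^+$ that depends continuously on $z$, for example a logit reply. Let $\alpha(z)\in X$ result when each maximizer independently switches to this reply with probability $\theta=g^+(z)/(2R^2)$.

A given agent is the only one to switch with probability between $\theta/2$ and $\theta$. These events together add at least $\theta g^+/2-\eta$ to the expected payoff. Two or more agents switch with probability at most $R^2\theta^2/2$, and the loss is then at most one. Therefore
$$\varphi^+(\alpha(z),y)\ge\varphi^+(z)+\frac{\theta g^+}2-\frac{R^2\theta^2}2-\eta=F^+(z)-\eta.$$
The claim follows from (5) as $\eta\to0$. By symmetry, $\operatorname{val}F^-\ge c^-$.

For every $\eta>0$, the set $\{F^+<c^++\eta\}$ now spans $X$, and $\{F^->c^--\eta\}$ spans $Y$. They meet by Lemma 1(a). Compactness gives a point $z$ with
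$$c^-+\frac{g^-(z)^2}{8R^2}\le\varphi^-(z)\le\varphi^+(z)\le c^+-\frac{g^+(z)^2}{8R^2}.$$
Hence $g^\pm(z)\le\Delta$, and $z$ is the required profile.

For compact action sets, apply this to finer and finer nets, and take a subsequence along which each agent's mixed action converges weakly. The inequalities pass to the limit by uniform continuity. $\square$

### D. Equilibrium Existence: Proof

**Proof of Theorems 1 and 2:** Describe each strategy by its aid and attacks alone, since these determine the reserve. Both settings then become two-team games with a parameter $q$, action sets $B_r(q)$ and linear forms $\ell_j(q,a)$.

- For Theorem 1, the agents are the countries and the teams are the blocs. Put $q=p$, $\ell_j=b_jm_j$ and $h=(b_1,\dots,b_n)$.
- For Theorem 2, split each country into a maximizer who chooses its aid and a minimizer who chooses its attacks. Put $q=(p^D,p^O)$, $\ell_j=m_j$, $h=(\mathbf 1,\mathbf 0)$ and $\Phi(W)=\sum_{j\in W}w_j$.

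In both cases $R\le2n$, and two properties hold with or without prudence.

**(P1)** The set $B_r(q)$ is nonempty, compact and continuous in $q\ge0$ for the Hausdorff distance. Membership is a Boolean combination of homogeneous integer linear inequalities in $(q,a_r)$. The forms $\ell_j$ have integer coefficients.

Continuity holds because the bounds on total spending and total aid are continuous in $q$, and a small violation of either is repaired by slightly reducing entries.

**(P2)** We have $\ell_j(q+th,a)=\ell_j(q,a)+t$. As $t$ increases, $B_r(q+th)$ weakly expands for maximizers and weakly shrinks for minimizers.

Define the pessimistic and optimistic scores
$$\underline\Phi=\Phi(\{j:\ell_j>0\}),\qquad\overline\Phi=\Phi(\{j:\ell_j\ge0\}).$$
Say that a profile *holds $c$ within $\gamma$* if:

- $\mathbb E\overline\Phi\le c+\gamma$ at the profile and after any deviation by one maximizer;
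- $\mathbb E\underline\Phi\ge c-\gamma$ at the profile and after any deviation by one minimizer.

Fix $\gamma=\varepsilon/12$.

*Step 1: the index.* For a compact interval $I$ of positive length and $z\in\mathbb R^n$, put
$$\psi_I(z)=\frac1{|I|}\int_I\Phi(\{j:z_j+t>0\})\,dt.$$
This function is continuous and nondecreasing in $z$.

For continuous $\psi$, let $\operatorname{val}(q,\psi)$ be the value of the game with payoff $\psi(\ell(q,a))$. It is continuous in $q$, by (P1) and Lemma 2 with nearest-point maps. Hence
$$V(q)=\inf_{\delta>0}\operatorname{val}(q,\psi_{[0,\delta]})$$
is upper semicontinuous.

Each change said to increase $V$ in either theorem weakly expands the maximizers' action sets, weakly shrinks the minimizers', and lowers no $\ell_j$. Here an absent relation is treated as an entry fixed at zero. Lemma 2 with inclusion maps shows that $V$ weakly increases. Changes in the negative bloc are symmetric. This proves part 2 of both theorems.

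Likewise, (P2) and Lemma 2 give
$$\operatorname{val}(q,\psi_{I+t})\le\operatorname{val}(q+th,\psi_I)\qquad(t\ge0).\tag{6}$$
So $t\mapsto V(q+th)$ is nondecreasing. It therefore has at most countably many discontinuities, and upper semicontinuity makes it right-continuous.

*Step 2: points of continuity.* Let $q$ be positive, and suppose $t\mapsto V(q+th)$ is continuous at $0$. For small $\delta>0$,
$$V(q-\delta h)\le\operatorname{val}(q,\psi_{[-\delta,0]})\le\operatorname{val}(q,\psi_{[0,\delta]})\le V(q+\delta h).$$
The first inequality follows from (6) at $q-\delta h$. The last follows from (6) and $\psi_{[0,\delta]}\le\psi_{[\delta,\delta+\eta]}$, valid for all $\eta>0$. Both middle terms thus tend to $V(q)$ as $\delta\to0$. Also
$$\psi_{[-\delta,0]}(\ell)\le\underline\Phi\le\overline\Phi\le\psi_{[0,\delta]}(\ell).$$
For small $\delta$, Lemma 3 therefore yields a profile that holds $V(q)$ within $\gamma$.

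*Step 3: bounded supports.* Call a product of $n$ intervals a box, allowing points and half-lines. By the Vapnik–Chervonenkis theorem [18], for every $\eta>0$ there is $k_0=k_0(n,\eta)$ with the following property. For any distribution on $\mathbb R^n$, the empirical distribution of $k_0$ independent samples is, with positive probability, within $\eta$ of it on every box.

The vector $\ell$ is a constant plus one contribution from each agent. Apply the theorem to agent $r$'s contribution, and replace its mixed action by the uniform distribution on a suitable list of $k_0$ actions, with repetitions allowed.

When the other actions are fixed, each event $\{j:\ell_j>0\}=W$ is a box in that contribution. So is each event $\{j:\ell_j\ge0\}=W$. The replacement thus changes either expected score by at most $2^n\eta$, whatever the others do.

Take $\eta=\gamma/(2n2^n)$ and replace the agents one at a time. At every point covered by Step 2, a profile of such lists holds $V(q)$ within $2\gamma$.

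*Step 4: all generic parameters.* For a real number $c$, let $S_c$ be the set of positive $q$ at which some profile of lists of length $k_0$ holds $c$ within $3\gamma$.

The expected scores of such a profile, with or without a deviation, depend only on the signs of finitely many integer linear forms. So $q\in S_c$ has the following form: there exist feasible lists whose array of signs lies in a prescribed set, such that for each agent and each feasible deviation the resulting array lies in a prescribed set.

The data $\Phi,c,\gamma$ affect only which sets of sign arrays are prescribed. For given $n$ and $k_0$, only finitely many formulas arise, over all networks and all sets of prudent countries.

Every first-order formula over the reals built from homogeneous integer linear inequalities is equivalent to a Boolean combination of such inequalities in its free variables [19, §3.1]. Eliminate the quantifiers from each of our formulas, and let $N$ bound the absolute values of all resulting coefficients. Then $N$ depends only on $n$ and $\varepsilon$. If $q$ is $N$-generic, membership in each $S_c$ is constant near $q$.

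Fix such a $q$ and put $c=V(q)$. By Step 1, there are arbitrarily small $t>0$ such that $q'=q+th$ is covered by Step 2 and $|V(q')-c|\le\gamma$. Step 3 gives $q'\in S_c$. Hence $q\in S_c$. Let $\mu$ be a profile witnessing this.

*Step 5: the countries' incentives.* Both expected scores of $\mu$ are within $3\gamma$ of $V(q)$. Moreover,
$$\begin{aligned}\mathbb E_{a_r,\mu_{-r}}\overline\Phi-\mathbb E_\mu\underline\Phi&\le6\gamma\qquad(r\in T^+),\\ \mathbb E_\mu\overline\Phi-\mathbb E_{a_r,\mu_{-r}}\underline\Phi&\le6\gamma\qquad(r\in T^-).\end{aligned}\tag{7}$$

In Theorem 1, country $i$ does not affect margins outside $\mathcal N_i$. By (1), the relevant left side of (7) equals
$$\mathbb E_{u_i,\mu_{-i}}f_i(\overline G_i)-\mathbb E_\mu f_i(\underline G_i)+\mathbb E_\mu\Big[\Lambda_i(\{j\notin\mathcal N_i:\ell_j\ge0\})-\Lambda_i(\{j\notin\mathcal N_i:\ell_j>0\})\Big].$$
The last term is nonnegative, so (2) holds.

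In Theorem 2, the aid of $i$ affects only the margins in $\{i\}\cup\mathcal F_i$, and its attacks affect only those in $\mathcal A_i$. The difference of expectations in (2) therefore splits into two sums. The first is at most the first left side of (7), and the second is at most the second. In each case the omitted countries contribute $w_j\Pr_\mu(m_j=0)\ge0$ to (7). The total is at most $12\gamma=\varepsilon$.

In both settings each country mixes at most $k=k_0^2$ strategies. $\square$

**Proof of Corollary 1:** A prudent country cannot affect whether $m_i\ge0$. If $p_i\le\bar\tau_i$ it gives no aid, and otherwise $m_i\ge0$ always holds. The additional utility therefore adds exactly $M\Pr_\mu(m_i=0)$ to the difference of expectations in (2). By (3), it suffices to apply the theorems with $\varepsilon/(1+M/\min_jw_j)$ in place of $\varepsilon$. $\square$

### E. Equilibrium Continuity

Now let errors have a known law. Country $j$ survives with probability $H_j(m_j)$, where $H_j$ is a continuous distribution function. With additive stakes, the payoff of country $i$ is
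$$v_i=\sum_{j\in\{i\}\cup\mathcal F_i}w_jH_j(m_j)+\sum_{j\in\mathcal A_i}w_j\big(1-H_j(m_j)\big).$$
Strategies are unrestricted. These payoffs are continuous, so any jump in equilibrium payoffs has a strategic cause.

**Theorem 3.** *For a complete signed network with additive stakes, the following are equivalent.*

1. *The network is bipolar.*
2. *For all continuous distribution functions $H_1,\dots,H_n$, there is a continuous map $v^*:[0,\infty)^n\to\mathbb R^n$ such that each $v^*(p)$ is the payoff vector of an exact mixed Nash equilibrium at powers $p$.*

**Proof of Theorem 3:** Suppose the network is bipolar, and put
$$\psi(z)=\sum_{b_j=1}w_jH_j(z_j)+\sum_{b_j=-1}w_j\big(1-H_j(-z_j)\big).$$
With $\ell_j=b_jm_j$, members of the positive bloc receive $\psi(\ell)$ and the others receive $1-\psi(\ell)$. Lemma 3 with $\varphi^-=\varphi^+=\psi(\ell)$ gives an exact equilibrium in which $\psi$ has expectation $\operatorname{val}(p,\psi)$. This is continuous in $p$ by Step 1.

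Suppose the network is not bipolar. The signs $b_j=s_{1j}$ then fail on some pair, so some triangle has an odd number of adversary edges. Relabel it so that 1 and 2 are adversaries and $s_{13}=s_{23}=s$. Put $\kappa=1$ if $s=-1$, and $\kappa=2$ if $s=1$.

Give countries 1 and 2 power $P\in[\frac12,4]$, and give all others power zero. Every margin lies in $[-8,8]$. On this interval set
$$H_j(m)=\tfrac12+\frac{3\lambda m}{\kappa w_j}\ \ (j=1,2),\qquad H_3(m)=\tfrac12+\frac{\lambda m|m|}{w_3},\qquad H_j(m)=\tfrac12\ \ (j\ge4).$$
For small $\lambda>0$ these extend to continuous distribution functions.

Country 1 strictly gains by moving to its attack on 2 any power allocated to neither 2 nor 3. The same holds with 1 and 2 exchanged. So in equilibrium country $i\in\{1,2\}$ allocates some $z_i$ to country 3 and $P-z_i$ to its rival. Then $m_1-m_2=\kappa(z_2-z_1)$ and $m_3=s(z_1+z_2)$. Hence
$$v_1=\tfrac12+\lambda\big[(z_1+z_2)^2+3(z_2-z_1)\big],$$
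and $v_2$ is symmetric.

By strict convexity, only $z_i\in\{0,P\}$ is played. Let $x_i$ be the probability that $z_i=P$. Country 1 gains $\lambda P\,[P(1+2x_2)-3]$ by choosing $P$ instead of $0$. This has the sign of $x_2-t(P)$, where $t(P)=(3/P-1)/2$.

In equilibrium, $x_1>x_2$ would force $x_2\ge t(P)\ge x_1$, which is impossible. By symmetry, $x_1=x_2=x$, and $x\in\{0,t(P),1\}$. For $P<1$ only $x=0$ occurs, and for $P>3$ only $x=1$ occurs.

Country 1's equilibrium payoff is $\frac12+2\lambda P^2(x+x^2)$, which is strictly increasing in $x$. A continuous $v^*$ would therefore give a continuous function $x(P)$.

On $[\frac12,3)$, either $x(P)=0$ or $x(P)\ge\min\{t(P),1\}>0$. The set where $x(P)=0$ is thus open and closed in this interval, and it contains $\frac12$. So $x=0$ on $[\frac12,3)$, while $x=1$ on $(3,4]$. This contradicts continuity at $P=3$. $\square$

## IV. Conclusion

Two blocs with common stakes and generic powers can reach an approximate balance without exact ties and without shared randomness. With additive stakes, the same is true on every signed network once generic offensive and defensive forces are fixed. Among complete networks with additive stakes and continuous noise, bipolarity is exactly what guarantees that equilibrium payoffs can follow changes of power continuously.

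Two questions remain open. One is whether robust approximate equilibria exist for generic powers on non-bipolar networks when power moves freely between aid and attack. The other is whether they exist with country-specific weights, in particular when self-survival has priority and aid is unrestricted. In both cases there need not be a single score that every decision maker raises or lowers, and the proof above requires one.
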